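\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\usepackage[letterpaper,margin=2.2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\abm{{\bm{a}}}
\def\cbm{{\bm{c}}}
\def\ebm{{\bm{e}}}
\def\xbm{{\bm{x}}}
\def\ybm{{\bm{y}}}
\def\zbm{{\bm{z}}}
\def\Cbm{{\bm{C}}}
\def\Gbm{{\bm{G}}}
\def\Ibm{{\bm{I}}}
\def\Xbm{{\bm{X}}}
\def\Ybm{{\bm{Y}}}
\def\Asf{{\mathsf{A}}}
\def\Bsf{{\mathsf{B}}}
\def\Dsf{{\mathsf{D}}}
\def\dsf{{\mathsf{d}}}
\def\Ncal{{\mathcal{N}}}
\def\Xcal{{\mathcal{X}}}
\def\abar{{\overline{a}}}
\def\rbar{{\overline{r}}}
\def\tr{\mathop{\mathsf{tr}}}
\def\prox{{\mathsf{prox}}}

\title{Domain Adaptation without Long Exposures:\\ The Exact Worth of a Reference Image}
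\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-3em}
\begin{abstract}
\noindent
Learned restoration can shorten exposures in small angle neutron scattering (SANS), but its prior is adapted on long-exposure references, which themselves consume beam time. We determine the worst-case worth of these references under Gaussian noise. Take any method that uses $K$ references of exposure $T$ to restore $N-K$ frames of exposure $t$, with any pre-training, fine-tuning and plug-and-play solver. We construct a \textbf{F}lat-\textbf{E}xposure \textbf{R}estoration (\textbf{FER}) operator that only sees the $N$ samples at a common exposure $s\in(t,T)$. On every target domain and in every dimension, its mean squared error is at most
\[
\frac{(N-K)(s-t)}{Ns-KT-(N-K)t}
\]
times that of the given method, provided the denominator is positive. The denominator is the difference in total beam time. We prove that this constant is optimal for all $K,N,t,s,T$, and that no finite constant is possible when the denominator is not positive. With leading constant one, the optimal excess error decays as $N^{-2}$, and we find its sharp coefficient. We also show that at a fixed accuracy the worth of a reference grows only logarithmically in $T$, and we give a version for Poisson counts. The results are statistical: we prove that a generic conversion needs exponentially many calls to the given method.
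\end{abstract}

\section{Introduction}

Neutron flux is low and beam time is scarce, so the quality of a SANS detector image is set by how long the sample can stay in the beam. Learned restoration offers a way to use shorter exposures. Shoushtari et al.~\cite{source} pre-train a denoiser on natural images, adapt it on $100$ pairs of five-minute and one-hour detector images, and use it to restore new five-minute frames. They identify the shortage of experimental training data as the main obstacle, and observe that restoration improves as pairs are added. Each pair costs as much beam time as twelve ordinary frames. It is therefore natural to ask whether the long exposures supply anything that the same beam time could not supply if it were spread over the ordinary frames.

The solver in~\cite{source} belongs to the plug-and-play (PnP) family, which alternates between a denoiser and a data-consistency step~\cite{venkat,kamilov}. The theory of PnP under domain shift bounds the stationarity of the iterates in terms of an assumed distance between the adapted and the ideal denoiser~\cite{source,admm,xu}. It does not say which measurements make that distance small. Sample complexity bounds for training denoisers, such as those in~\cite{gupta}, assume clean images and grow with the dimension and the size of the network.

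Self-supervised losses make it possible to train without clean targets~\cite{n2n,r2r}, and several works study what this costs. Klug et al.~\cite{klug} bound the cost of noisy targets for a linear denoiser in a subspace model, and measure it for networks. Daras et al.~\cite{daras} study the recovery of the clean distribution in Gaussian mixture models, where a noisy sample can be worth exponentially less than a clean one. Zhang et al.~\cite{zhang} divide a sequencing budget between depth and number of cells, for particular functionals of the distribution. Each of these results fixes a model or a target quantity. None excludes a domain, or a pre-trained network, for which a few long exposures are far more useful than many short ones.

In this paper, we compare the two ways of spending beam time over all restoration methods and all target domains. To our knowledge, this is the first comparison of this kind. We show that every method that uses references can be replaced by one that does not, at the cost of an explicit factor in mean squared error (MSE). The factor depends only on the exposure times and the numbers of frames. It is finite exactly when the campaign without references uses more total beam time, by any margin, and it cannot be improved for any choice of these parameters. We then find the sharp additive cost, determine up to constants when longer references stop paying for themselves, and treat counting noise.

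Our tools come from information theory. The upper bound combines Wald's least favorable priors~\cite{wald} with the multivariate form, due to Payar\'o and Palomar~\cite{payaro}, of Costa's concavity theorem~\cite{costa}. The lower bound uses superposition codes~\cite{cover} and the randomization behind wiretap coding and channel resolvability~\cite{wyner,han}. The abrupt behavior of the MSE for such codes is well known~\cite{merhav}. What is new is the exchange law for training data, together with a family of domains on which it is attained.

\section{Proposed Method}

\textbf{Image restoration.} A campaign measures a stack $\Xbm=(\xbm_1,\dots,\xbm_N)$ of images, each in a set $\Xcal\subset\R^n$. An \emph{exposure plan} is a vector $\abm\in(0,\infty)^N$ with mean $\abar$. It produces the frames $\Ybm=(\ybm_1,\dots,\ybm_N)$, where
\begin{equation}\label{eq:model}
\ybm_i=\xbm_i+\ebm_i \quad\text{with}\quad \ebm_i\sim\Ncal(\bm 0,a_i^{-1}\Ibm).
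\end{equation}
The loss is $\ell(\xbm,\widehat\xbm)=\|\xbm-\widehat\xbm\|_2^2/n$. A raw frame of exposure $a$ has MSE $1/a$, so we call the reciprocal of an MSE the \emph{equivalent exposure}.

A \emph{method} $\Asf$ for the plan $\abm$ is any measurable, possibly randomized, map from $\Ybm$ to estimates of the images. Given a stack $\Xbm$, assign its images to the $N$ slots of the plan in uniformly random order, and let $r_i(\Asf;\Xbm)$ be the expected loss in slot $i$. A \emph{domain} is a distribution $p$ on $\Xcal$. Writing $p$ in place of $\Xbm$ in a risk means that we average over stacks of independent draws from $p$.

\medskip
\textbf{PnP with domain adaptation.} Throughout, $1\le K<N$ and $0<t<s<T$. The \emph{reference plan} gives exposure $T$ to the first $K$ slots and exposure $t$ to the rest. We score a method on the short frames:
\[
R(\Asf;\Xbm)=\frac1{N-K}\sum_{i>K}r_i(\Asf;\Xbm).
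\]
The pipeline of~\cite{source} is one such method. It fine-tunes a denoiser $\widehat\Dsf$ on the references, and then runs
\[
\xbm^k=\prox_{\gamma g}\big(\xbm^{k-1}-\gamma\omega(\xbm^{k-1}-\widehat\Dsf(\xbm^{k-1}))\big)
\]
on each short frame, where $g$ is the least-squares term and $\gamma,\omega>0$. The source dataset, the architecture and the tuning of parameters are all part of $\Asf$. So is the short half of each training pair, since a time slice can be simulated from the full exposure by adding noise. The definition also allows $\Asf$ to adapt on the short frames.

\medskip
\textbf{Flat-exposure restoration.} The \emph{flat plan} gives exposure $s$ to every slot. A method $\Bsf$ for this plan is scored on all frames:
\[
R(\Bsf;\Xbm)=\frac1N\sum_{i=1}^N\E\,\ell(\xbm_i,\Bsf_i(\Ybm)).
\]
For a prior $\pi$ on $\Xcal^N$, let $m(\pi)=\inf_\Bsf\int R(\Bsf;\Xbm)\,\dsf\pi$ be its Bayes risk. FER takes as input a \emph{benchmark} $b:\Xcal^N\to\R$, which is a continuous function that is invariant under reordering the stack. It returns
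\begin{equation}\label{eq:fer}
\Dsf_b(\Ybm)=\E_{\pi_b}[\Xbm\mid\Ybm]
\quad\text{with}\quad
\pi_b\in\mathop{\mathsf{arg\,max}}_{\pi}\Big\{m(\pi)-\int b\,\dsf\pi\Big\}.
\end{equation}
We take the maximizer to be exchangeable, which is possible by Lemma~\ref{lem:wald}. Our benchmarks are affine functions of the risk of $\Asf$. Hence $\Dsf_b$ is determined by $\Asf$ before any target data is collected. It is an exact minimum MSE denoiser for the stack, and it adapts to the target domain by conditioning on all $N$ frames.

\section{Theoretical Analysis}

We now compare the two plans. All proofs are given in Section~\ref{sec:app}.

\begin{assumption}\label{as:set}
The set $\Xcal$ is compact and convex, and the estimates of $\Asf$ lie in $\Xcal$.
\end{assumption}
Projecting onto $\Xcal$ can only reduce the squared error, so the second condition is harmless. The size of $\Xcal$ enters none of our bounds. We need no smoothness of $\Asf$ and no structure in the domain.

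\begin{assumption}\label{as:noise}
The plan is fixed in advance, and the frames follow~\eqref{eq:model} with independent noise vectors.
\end{assumption}
A known noise covariance that scales as $1/a_i$ reduces to this case by whitening, with the loss measured in the whitened coordinates.

The comparison is governed by one number,
\begin{equation}\label{eq:q}
q=\frac{K(T-s)}{(N-K)(s-t)}.
\end{equation}
It is the time that the flat plan takes away from the references, divided by the time that it adds to the short frames. Thus $q<1$ if and only if $Ns>KT+(N-K)t$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:set}--\ref{as:noise}, let $\Asf$ be any method for any plan $\abm$ with $\abar<s$. Fix $\beta\in[0,1]$ and set
\[
b(\Xbm)=(1-\beta)^2\,\frac{\sum_{i}(s-a_i)_+\,r_i(\Asf;\Xbm)}{\sum_i(s-a_i)}+\frac{\beta^2}{s-\abar}.
\]
Then $R(\Dsf_b;\Xbm)\le b(\Xbm)$ for every stack $\Xbm\in\Xcal^N$. In particular, for the reference plan with $q<1$ and for every domain $p$,
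\begin{equation}\label{eq:main}
R(\Dsf_b;p)\le\frac{(1-\beta)^2}{1-q}\,R(\Asf;p)+\frac{\beta^2}{s-\abar}.
\end{equation}
\end{theorem}

With $\beta=0$ there is no additive term, and the factor $1/(1-q)$ is the one in the abstract. One operator serves all domains. Consequently, for every class of domains, the minimax risk of the flat plan is at most $1/(1-q)$ times that of the reference plan. The bound holds stack by stack, so it also covers dependent images, such as an in-situ series from which the references are picked at random.

If a target accuracy $r>0$ is given, we can optimize $\beta$ for it. On every domain with $R(\Asf;p)\le r$, the equivalent exposure of FER then satisfies
\begin{equation}\label{eq:equiv}
\frac1{R(\Dsf_b;p)}\ \ge\ \frac{1-q}{r}+(s-\abar).
\end{equation}
FER keeps the fraction $1-q$ of the equivalent exposure $1/r$, and gains all of the surplus time per frame.

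To discuss optimality, fix $K,N,t,s,T$. Call a pair $(\kappa,\rho)\in[0,\infty)^2$ \emph{achievable} if, for every $n$, every $\Xcal$ and every method $\Asf$ for the reference plan, some method $\Bsf$ for the flat plan satisfies
\[
R(\Bsf;p)\le\kappa\,R(\Asf;p)+\rho\qquad\text{for all domains }p.
\]

\begin{theorem}\label{thm:sharp}
Under Assumptions~\ref{as:set}--\ref{as:noise}, the following hold.
\begin{enumerate}
\item[(a)] The pair $(\kappa,0)$ is achievable if and only if $q<1$ and $\kappa\ge 1/(1-q)$.
\item[(b)] Let $\rho^\ast$ be the infimum of all $\rho$ for which $(1,\rho)$ is achievable. As $N\to\infty$ with $K,t,s,T$ fixed,
\[
\rho^\ast=\big(1+O(1/N)\big)\,\frac{K^2(T-s)^2}{4N^2(s-t)^3}.
\]
\end{enumerate}
\end{theorem}

Part (a) places the threshold exactly at equal total beam time. Above it, references never improve the MSE by more than a bounded factor. At or below it, they can improve the MSE by an arbitrarily large factor. Part (b) shows that the worst-case additive cost of giving up the references falls quadratically in the number of frames.

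The domains that attain part (a) have errors much smaller than $1/T$. When such small errors do not matter, a reference is worth less than the time it takes.

\begin{theorem}\label{thm:log}
Under Assumptions~\ref{as:set}--\ref{as:noise}, let $\rho>0$ and $T_\rho=\rho^{-1}\log(1+T\rho)$.
\begin{enumerate}
\item[(a)] If $(N-K)(s-t)\ge15\,KT_\rho$, then $(2,\rho)$ is achievable by FER.
\item[(b)] If $T\ge2s$, $\rho\le1/(4s)$ and $(N-K)(s-t)<KT_\rho/4$, then $(\kappa,\rho)$ is not achievable for any $\kappa$.
\end{enumerate}
\end{theorem}

At tolerance $\rho$, the largest possible worth of a reference is therefore $T_\rho$ units of beam time, up to universal constants. This is linear in $T$ up to $T\approx1/\rho$ and logarithmic afterwards.

Neutron detectors record counts. In the \emph{Poisson model}, we replace~\eqref{eq:model} by independent counts $y_{il}\sim\mathsf{Poisson}(a_ix_{il})$ with $\Xcal\subset(0,\infty)^n$. We use the matching loss
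\[
\ell(\xbm,\widehat\xbm)=\frac1n\sum_{l=1}^n\Big(x_l\log\frac{x_l}{\widehat x_l}-x_l+\widehat x_l\Big).
\]
All other definitions are unchanged.

\begin{theorem}\label{thm:poisson}
In the Poisson model under Assumption~\ref{as:set}, let $L$ be a positive divisor of $N-K$ with $Lq<1$. For every method $\Asf$ for the reference plan, there is a benchmark $b$ such that
\[
R(\Dsf_b;p)\le\frac{R(\Asf;p)}{1-Lq}+\frac{(Lq)^L}{s}\qquad\text{for all domains }p.
\]
\end{theorem}

This holds at every count level. A factor of two and an additive error $2^{-L}/s$ require only $(N-K)(s-t)\ge2LK(T-s)$. We do not know whether the factor $L$ is needed.

The program in~\eqref{eq:fer} is concave, but it ranges over priors on the whole stack and uses the entire risk function of $\Asf$. This cost cannot be avoided by any generic procedure.

\begin{proposition}\label{prop:query}
Fix $K,N,t,s,T$ in the Gaussian model. There is $c>0$ such that the following holds for all large $n$, with $\Xcal=[-n,n]^n$. Let $\Bsf$ be a procedure for the flat plan that depends on $\Asf$ only through at most $e^{cn}$ adaptively chosen evaluations. Then there are a method $\Asf$ and a domain $p$ with $R(\Asf;p)\le e^{-cn}$ and $R(\Bsf;p)\ge1/(3s)$.
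\end{proposition}

Long exposures can thus save computation even where they bring almost no statistical advantage.

\section{Numerical Illustration}

We evaluate Theorem~\ref{thm:upper} at the settings of~\cite{source}, namely $K=100$, $T=60$ minutes and $t=5$ minutes. Table~\ref{tab:values} contains values of our formulas in the Gaussian model and involves no experiments. We consider two accuracies for the method with references. The value $1/r=60$ corresponds to the twelvefold acceleration stated in~\cite{source}. The value $1/r=12.5$ corresponds to the ratio of about $2.5$ between the squared errors of the raw and restored images in Table~1 of that paper.

\begin{table}[h]
\centering
\caption{Guarantees for the flat plan against every method that uses $100$ one-hour references. Exposures are in minutes. The last two columns are the lower bound~\eqref{eq:equiv} on the equivalent exposure.}
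\label{tab:values}
\medskip
\begin{tabular}{rrcccc}
\toprule
$N$ & $s$ & Beam time ratio $s/\abar$ & Optimal MSE factor & $1/r=12.5$ & $1/r=60$\\
\midrule
1100 & 10 & 1.00 & $\infty$ & -- & --\\
1100 & 15 & 1.50 & 1.82 & 11.8 & 38.0\\
5100 & 10 & 1.65 & 1.25 & 13.9 & 51.9\\
20100 & 7 & 1.33 & 1.15 & 12.5 & 53.7\\
20100 & 10 & 1.90 & 1.05 & 16.6 & 61.7\\
\bottomrule
\end{tabular}
\end{table}

The first row lies exactly at the threshold of Theorem~\ref{thm:sharp}. The other rows show that, in a long campaign, a few extra minutes per frame recover most or all of the benefit of the references.

\section{Conclusion}

We have determined how much long-exposure references can contribute to an adapted restoration method under Gaussian noise. Their worst-case advantage over a flat campaign is exactly the factor $1/(1-q)$ when the flat campaign uses more beam time, and is unbounded otherwise. Neither the number of pixels nor the complexity of the network enters. Our guarantees concern the error of the whole image, and do not give the same factor for the azimuthally averaged curve $I(Q)$ alone. The exact constant for Poisson counts remains open, as does an efficient conversion for specific architectures.

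\section{Appendix}\label{sec:app}

We write $\Delta=s-t$ and use natural logarithms. For a prior $\pi$ on $\Xcal^N$ and a plan $\abm$, let
\[
m_i(\abm)=\E\,\ell\big(\xbm_i,\E[\xbm_i\mid\Ybm]\big).
\]
In both noise models the posterior mean is the Bayes estimator. A shorter exposure can be simulated from a longer one, so $m_i$ is nonincreasing in every exposure. If $\pi$ is exchangeable, then
\begin{equation}\label{eq:exch}
m_i(\abm)\le\int r_i(\Asf;\Xbm)\,\dsf\pi
\qquad\text{and}\qquad
m_i(s,\dots,s)=m(\pi).
\end{equation}

We use the following published identities, which apply since $\pi$ has compact support. Let $I(\Xbm;\Ybm)$ be the mutual information. Put $\Phi(\abm)=2I(\Xbm;\Ybm)/n$ in the Gaussian model and $\Phi(\abm)=I(\Xbm;\Ybm)/n$ in the Poisson model. Then~\cite{gsv,gsvpoisson,atar}
\begin{equation}\label{eq:immse}
\frac{\partial\Phi}{\partial a_i}=m_i(\abm).
\end{equation}
This form follows from the scalar identities by varying the exposure of one pixel at a time and conditioning on the other observations. In the Gaussian model, let $\Cbm_{ij}=\mathsf{Cov}(\xbm_i,\xbm_j\mid\Ybm)\in\R^{n\times n}$. The Hessian formula of~\cite{payaro} states that
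\begin{equation}\label{eq:hess}
\frac{\partial m_i}{\partial a_j}=-\frac1n\,\E\,\|\Cbm_{ij}\|_F^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
By Lemma~\ref{lem:wald} below, it is enough to show that $m(\pi)\le\int b\,\dsf\pi$ for every exchangeable $\pi$. Fix such a prior, and assume $m(\pi)>0$ since otherwise there is nothing to prove. Put $d_i=s-a_i$ and $\overline d=s-\abar>0$. Join the two plans by the segment $\abm(\lambda)=\abm+\lambda(d_1,\dots,d_N)$, where $0\le\lambda\le1$, and define
\[
\psi(\lambda)=\frac1N\sum_{i=1}^Nd_i\,m_i(\abm(\lambda)).
\]
Let $\Cbm$ be the $nN\times nN$ posterior covariance of the stack under $\abm(\lambda)$, and let $\Gbm$ be the block-diagonal matrix with blocks $d_i\Ibm$. By~\eqref{eq:hess},
\[
-nN\psi'(\lambda)=\E\sum_{i,j}d_id_j\|\Cbm_{ij}\|_F^2
=\E\tr(\Gbm\Cbm\Gbm\Cbm)=\E\,\|\Cbm^{1/2}\Gbm\Cbm^{1/2}\|_F^2 .
\]
The Cauchy--Schwarz and Jensen inequalities bound the right side from below by $(\E\tr\Gbm\Cbm)^2/(nN)$. Since $\E\tr\Gbm\Cbm=nN\psi(\lambda)$, we obtain
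\begin{equation}\label{eq:ode}
\psi'(\lambda)\le-\psi(\lambda)^2 .
\end{equation}

Next we evaluate the endpoints. Let
\[
\rbar=\frac{\sum_i(d_i)_+\int r_i(\Asf;\Xbm)\,\dsf\pi}{\sum_id_i}.
\]
By~\eqref{eq:exch}, and by dropping the terms with $d_i<0$ at $\lambda=0$, we have
\[
\psi(0)\le\overline d\,\rbar\qquad\text{and}\qquad\psi(1)=\overline d\,m(\pi)>0.
\]
The function $\psi$ is nonincreasing, so it is positive on $[0,1]$. Then~\eqref{eq:ode} gives $(1/\psi)'\ge1$, and hence $\psi(1)\le\psi(0)/(1+\psi(0))$. Therefore
\begin{equation}\label{eq:bayes}
m(\pi)\le\frac{\rbar}{1+\overline d\,\rbar}
=\min_{0\le\alpha\le1}\Big\{(1-\alpha)^2\,\rbar+\frac{\alpha^2}{\overline d}\Big\}
\le\int b\,\dsf\pi .
\end{equation}

For the reference plan, $\sum_i(d_i)_+r_i=(N-K)\Delta\,R(\Asf;\cdot)$ and $\sum_id_i=(N-K)\Delta(1-q)$. Averaging the bound over stacks drawn from $p$ gives~\eqref{eq:main}. The identity in~\eqref{eq:bayes}, used with $r/(1-q)$ in place of $\rbar$, gives~\eqref{eq:equiv}.
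\end{proof}

\noindent\textbf{Remark 1.} The numbers $d_i$ have both signs, and neither plan can be simulated from the other. The proof works because the Hessian~\eqref{eq:hess} is negative semidefinite in all directions. A related concavity property is known to fail for non-Gaussian channels~\cite{kireeva}, and we use a different argument for Theorem~\ref{thm:poisson}.

\begin{lemma}\label{lem:wald}
In either noise model, the maximum in~\eqref{eq:fer} is attained by an exchangeable prior. If $m(\pi)\le\int b\,\dsf\pi$ for all exchangeable $\pi$, then $R(\Dsf_b;\Xbm)\le b(\Xbm)$ for all $\Xbm\in\Xcal^N$.
\end{lemma}

\begin{proof}
The loss is continuous on the compact set $\Xcal\times\Xcal$, and the law of $\Ybm$ is continuous in $\Xbm$ in total variation. So every method with values in $\Xcal$ has a continuous risk. In particular, the benchmarks in our theorems are continuous.

The functional $J(\pi)=m(\pi)-\int b\,\dsf\pi$ is an infimum of weakly continuous affine functionals. It is thus concave and upper semicontinuous on a weakly compact set, and has a maximizer. It is also invariant under reordering the stack. Averaging a maximizer over all orders gives an exchangeable maximizer $\pi_b$, and the hypothesis gives $J(\pi_b)\le0$.

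Fix $\Xbm$. For $0<\varepsilon<1$, let $\Dsf^\varepsilon$ be the posterior mean under $\pi^\varepsilon=(1-\varepsilon)\pi_b+\varepsilon\delta_\Xbm$. Its average risk under $\pi_b$ is at least $m(\pi_b)$, so
\[
J(\pi_b)\ge J(\pi^\varepsilon)\ge(1-\varepsilon)J(\pi_b)+\varepsilon\big(R(\Dsf^\varepsilon;\Xbm)-b(\Xbm)\big).
\]
It follows that $R(\Dsf^\varepsilon;\Xbm)-b(\Xbm)\le J(\pi_b)\le0$. All likelihoods are positive and bounded, so $\Dsf^\varepsilon\to\Dsf_b$ pointwise as $\varepsilon\to0$. Bounded convergence completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Lemma~\ref{lem:hard} below excludes every pair with $\kappa\mu_0+\rho<\mu$, provided that $0\le\mu_0<\mu<1/s$ and
\begin{equation}\label{eq:cond}
\frac{-\log(1-\Delta\mu)-\log(1+\Delta\mu_0)}{\Delta}<q\,\frac{\log(1+(T-s)\mu)}{T-s}.
\end{equation}

(a) Sufficiency is Theorem~\ref{thm:upper} with $\beta=0$. Suppose that $q\ge1$, or that $q<1$ and $\kappa<1/(1-q)$. Choose $\lambda>\max(\kappa,1)$ with $\lambda(1-q)<1$, and set $\mu=\lambda\mu_0$. After division by $\mu_0$, the two sides of~\eqref{eq:cond} tend to $\lambda-1$ and $q\lambda$ as $\mu_0\downarrow0$. Since $\lambda-1<q\lambda$, the condition holds for small $\mu_0>0$. Thus $(\kappa,0)$ is not achievable.

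(b) Here $q$ is of order $1/N$, and $s-\abar=(1-K/N)(1-q)\Delta$. Theorem~\ref{thm:upper} with $\beta=1-\sqrt{1-q}$ gives
\[
\rho^\ast\le\frac{(1-\sqrt{1-q})^2}{s-\abar}=\frac{q^2}{4\Delta}+O(q^3).
\]
For the converse, take $\mu=q/(2\Delta)$ and $\mu_0=\mu-\rho'$, where $0<\rho'\le q^2/(4\Delta)$. Uniformly in $\rho'$, the left side of~\eqref{eq:cond} equals
\[
\rho'+\frac\Delta2(\mu^2+\mu_0^2)+O(q^3)=\rho'+\frac{q^2}{4\Delta}+O(q^3).
\]
The right side equals $q^2/(2\Delta)+O(q^3)$. So~\eqref{eq:cond} holds for some $\rho'=q^2/(4\Delta)-O(q^3)$, and then $\rho^\ast\ge\rho'$. Substituting~\eqref{eq:q} proves the claim.
\end{proof}

\begin{lemma}\label{lem:hard}
In the Gaussian model, let $0\le\mu_0<\mu<1/s$ satisfy~\eqref{eq:cond}. Then no pair with $\kappa\mu_0+\rho<\mu$ is achievable.
\end{lemma}

\begin{proof}
We build many domains, so that $K$ references identify the true one while $N$ flat frames look Gaussian. All limits are as $n\to\infty$ with the other parameters fixed.

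\medskip\noindent\emph{Step 1: parameters.} Let $P=\mu/(1-s\mu)$ and $P_0=\mu_0/(1-t\mu_0)$, so that $P>P_0\ge0$. For an exposure $\tau>0$, put
\[
C(\tau)=\tfrac12\log(1+P\tau),\qquad C_0(\tau)=\tfrac12\log(1+P_0\tau),\qquad C_1(\tau)=C(\tau)-C_0(\tau).
\]
The function $C_1$ is positive and increasing. We have
\[
\frac{1+PT}{1+Ps}=1+(T-s)\mu,\qquad\frac{1+Pt}{1+Ps}=1-\Delta\mu,\qquad\frac{1+P_0s}{1+P_0t}=1+\Delta\mu_0 .
\]
So~\eqref{eq:cond} says that $(N-K)(C_1(s)-C_1(t))<K(C(T)-C(s))$. Choose $s'\in(s,T)$ close to $s$ and $H_1\in(0,C_1(t))$ close to $C_1(t)$. Set $H_0=C_0(s')$ and $h=C_1(s')-H_1>0$. By continuity, we can arrange that
\begin{equation}\label{eq:margin}
(N-K)h<K(C(T)-C(s'))\qquad\text{and}\qquad\frac P{1+Ps'}>\kappa\mu_0+\rho .
\end{equation}
Since $C(s')=H_0+H_1+h$, there is $\eta>0$ with
\begin{equation}\label{eq:rates}
Nh<K\big(C(T)-H_0-H_1-\eta\big)\qquad\text{and}\qquad H_1<C_1(t)-\eta .
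\end{equation}

\medskip\noindent\emph{Step 2: domains.} Let the indices $\theta,j,k$ range over sets of sizes $M=\lceil e^{nNh}\rceil$, $M_1=\lceil e^{nH_1}\rceil$ and $M_0=\lceil e^{nH_0}\rceil$, respectively. Draw a codebook of independent vectors
\[
\cbm_{\theta j}\sim\Ncal(\bm0,(P-P_0)\Ibm),\qquad\zbm_{\theta jk}\sim\Ncal(\bm0,P_0\Ibm).
\]
The domain $p_\theta$ is the law of $\cbm_{\theta j}+\zbm_{\theta jk}$ for uniform $(j,k)$. Draw $\theta$ uniformly, and then draw the stack from $p_\theta$, with indices $(j_i,k_i)$. Until Step~5, probabilities include the randomness of the codebook.

Let $F$ be the event that $j_1,\dots,j_N$ are distinct. Its probability tends to one. Given the indices and on $F$, the images are independent $\Ncal(\bm0,P\Ibm)$ vectors, and they are independent of the codewords of all other domains.

Write $\varphi_v$ for the density of $\Ncal(\bm0,v\Ibm)$ on $\R^n$, and define
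\[
\imath_\tau(\xbm;\ybm)=\log\frac{\varphi_{1/\tau}(\ybm-\xbm)}{\varphi_{P+1/\tau}(\ybm)},\qquad
\jmath_\tau(\cbm;\ybm)=\log\frac{\varphi_{P_0+1/\tau}(\ybm-\cbm)}{\varphi_{P+1/\tau}(\ybm)} .
\]
If frame $i$ has exposure $\tau$, then $\imath_\tau(\xbm_i;\ybm_i)$ and $\jmath_\tau(\cbm_{\theta j_i};\ybm_i)$ are sums of $n$ i.i.d.\ terms. They have means $nC(\tau)$ and $nC_1(\tau)$, and variances $O(n)$.

\medskip\noindent\emph{Step 3: a method that uses the references.} The method $\Asf$ knows the codebook. It accepts a domain if, for each $i\le K$, some image $\xbm$ of that domain has $\imath_T(\xbm;\ybm_i)\ge n(C(T)-\eta)$. The true domain is accepted with probability tending to one, by Chebyshev's inequality.

For fixed $\xbm$ and $\ybm\sim\varphi_{P+1/T}$, we have $\E\,e^{\imath_T(\xbm;\ybm)}=1$. Condition on $F$, on the indices and on the codewords of the false domains. The references are then independent with density $\varphi_{P+1/T}$. By Markov's inequality and~\eqref{eq:rates}, the probability that some false domain is accepted is at most
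\[
M\big(M_1M_0\,e^{-n(C(T)-\eta)}\big)^K\to0 .
\]

Given a unique accepted domain $\widehat\theta$ and a short frame $\ybm_i$, the method accepts an index $j$ if $\jmath_t(\cbm_{\widehat\theta j};\ybm_i)\ge n(C_1(t)-\eta)$. Consider this test with the true $\theta$. The index $j_i$ passes with probability tending to one. For $j\ne j_i$, the vector $\cbm_{\theta j}$ is independent of $\ybm_i$, so $\E\,e^{\jmath_t(\cbm_{\theta j};\ybm_i)}=1$. The probability that some false index passes is at most $M_1e^{-n(C_1(t)-\eta)}\to0$.

If both searches have unique answers, and the resulting vector $\widehat\cbm$ satisfies $\|\ybm_i-\widehat\cbm\|_2^2\le2n(P_0+1/t)$, the method returns
\[
\widehat\cbm+\frac{P_0t}{1+P_0t}\,(\ybm_i-\widehat\cbm).
\]
Otherwise it returns $\ybm_i$. With probability tending to one, it returns the displayed estimate with $\widehat\cbm=\cbm_{\theta j_i}$, and that estimate has MSE $P_0/(1+P_0t)=\mu_0$. In all cases the output is within $O(\sqrt n)$ of $\ybm_i$, so the loss has a bounded second moment. The exceptional event therefore contributes $o(1)$, and
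\begin{equation}\label{eq:riskA}
\E\,R(\Asf;p_\theta)\le\mu_0+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: the flat plan.} Give every frame the exposure $\tau$. Given the codebook, the density of $\Ybm$ relative to $\varphi_{P+1/\tau}^{\otimes N}$ is
\[
\Lambda=\frac1M\sum_{\theta'}\prod_{i=1}^N\Lambda_{\theta' i}
\quad\text{with}\quad
\Lambda_{\theta' i}=\frac1{M_1M_0}\sum_{j,k}e^{\imath_\tau(\cbm_{\theta' j}+\zbm_{\theta' jk};\,\ybm_i)} .
\]
Let $I_n(\tau)$ be the mutual information between $\Xbm$ and $\Ybm$ given the codebook. Then
\begin{equation}\label{eq:info}
I_n(\tau)=nNC(\tau)-\E\log\Lambda\le nNC(\tau),
\end{equation}
because $\E\log\Lambda$ is an average of relative entropies.

We claim that $\E\log\Lambda=o(n)$ at $\tau=s'$. Let $\Lambda'$ be the part of $\Lambda$ that comes from $\theta'\ne\theta$. Since $M\ge e^{nNh}$,
\begin{equation}\label{eq:split}
\log\Lambda\le\log(1+\Lambda')+\sum_{i=1}^N\log\big(1+e^{-nh}\Lambda_{\theta i}\big).
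\end{equation}
By Step~2, $\E[\Lambda'\mid F]\le1$. The first term therefore contributes at most $\log2$ on $F$. For every $\xbm$ we also have
\[
\imath_\tau(\xbm;\ybm)\le nC(\tau)+\frac{\|\ybm\|_2^2}{2(P+1/\tau)} .
\]
Hence the first term has expectation $O(n)$ given any indices, and it contributes $o(n)$ off $F$.

For the $i$th term of the sum in~\eqref{eq:split}, condition on $\theta$, $j_i$, $k_i$, $\cbm_{\theta j_i}$, $\xbm_i$ and $\ybm_i$. In $\Lambda_{\theta i}$, the exponentials with $j\ne j_i$ have conditional mean one. Those with $j=j_i$ and $k\ne k_i$ have conditional mean $e^{\jmath_{s'}(\cbm_{\theta j_i};\ybm_i)}$. The remaining one is $e^{\imath_{s'}(\xbm_i;\ybm_i)}$. Put
\[
U=\jmath_{s'}(\cbm_{\theta j_i};\ybm_i)-nC_1(s'),\qquad V=\imath_{s'}(\xbm_i;\ybm_i)-nC(s').
\]
Recall that $H_1+h=C_1(s')$ and $H_0+H_1+h=C(s')$. Jensen's inequality gives
\[
\E\log\big(1+e^{-nh}\Lambda_{\theta i}\big)\le\E\log(2+e^U+e^V)\le\log4+\E|U|+\E|V|=O(\sqrt n).
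\]
This proves the claim.

Let $\pi$ be the law of the stack given the codebook. We combine~\eqref{eq:immse}, the monotonicity of the Bayes risk, \eqref{eq:info} and the claim to obtain
\[
\frac{s'-s}2\,\E\,m(\pi)\ge\frac{I_n(s')-I_n(s)}{nN}\ge C(s')-C(s)-o(1)\ge\frac{s'-s}2\cdot\frac P{1+Ps'}-o(1).
\]

\medskip\noindent\emph{Step 5: conclusion.} By the last display, \eqref{eq:margin} and~\eqref{eq:riskA}, for large $n$ there is a codebook with
\[
m(\pi)>\frac\kappa M\sum_\theta R(\Asf;p_\theta)+\rho .
\]
Fix it, let $\Xcal$ be a cube containing all its images, and project the outputs of $\Asf$ onto $\Xcal$. Every method $\Bsf$ for the flat plan has $M^{-1}\sum_\theta R(\Bsf;p_\theta)\ge m(\pi)$. Therefore $R(\Bsf;p_\theta)>\kappa R(\Asf;p_\theta)+\rho$ for some $\theta$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:log} and~\ref{thm:poisson}}

Fix an exchangeable prior $\pi$ and put $r=\int R(\Asf;\Xbm)\,\dsf\pi$. For $K\le j\le N$, let $\abm^j$ be the plan with exposure $s$ in the first $j$ slots and $t$ in the others. Let $v_j=m_1(\abm^j)$. By exchangeability, $v_j=m_i(\abm^j)$ for all $i\le j$. Moreover,
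\begin{equation}\label{eq:chain}
1/s\ge v_K\ge v_{K+1}\ge\dots\ge v_N=m(\pi).
\end{equation}
In the Gaussian model, the first inequality follows by using the raw frame as the estimate. In the Poisson model, use $\widehat x=(y+1)/s$ in each pixel. Since $\E[1/(y+1)]\le1/(sx)$, Jensen's inequality gives $\E\log(x/\widehat x)\le0$, while $\E\,\widehat x-x=1/s$.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
(a) If $T\rho<1$, then $T_\rho\ge T\log2$. The hypothesis gives $q<1/2$, and Theorem~\ref{thm:upper} applies with $\beta=0$.

Now let $T\rho\ge1$. By Lemma~\ref{lem:wald} with $b=2R(\Asf;\cdot)+\rho$, it is enough to show that $v_N\le2r+\rho$. Suppose not. Then $v_j>\rho$ and $v_j-r\ge v_j/2$ for all $j$. Partition $\{K+1,\dots,N\}$ into the intervals
\[
S_l=\{j:2^l\rho<v_j\le2^{l+1}\rho\},\qquad l=0,1,2,\dots
\]
If $S_l$ is nonempty, then $2^l\rho\Delta<1$ by~\eqref{eq:chain}. Lemma~\ref{lem:budget} below, applied to the first and last elements of $S_l$, gives
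\[
(|S_l|-1)\,\Delta\,2^{l-1}\rho\le K\log(1+2^{l+1}T\rho).
\]
Consequently,
\[
\Delta\rho\,|S_l|\le2^{-l}\big(1+2K(l+1)\log2+2K\log(1+T\rho)\big).
\]
We sum over $l$ and use $K\ge1$ and $\log(1+T\rho)\ge\log2$ to get
\[
\Delta\rho\,(N-K)\le2+8K\log2+4K\log(1+T\rho)<15K\log(1+T\rho).
\]
This contradicts the hypothesis.

(b) Take $\mu_0=0$ and $\mu=2\rho$. Then $\mu<1/s$ and $\Delta\mu\le1/2$, so $-\log(1-\Delta\mu)\le4\Delta\rho$. Also $(T-s)\mu\ge T\rho$. The hypothesis now implies~\eqref{eq:cond}, and Lemma~\ref{lem:hard} applies for every $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Let $N'=(N-K)/L$, so that $K(T-s)/(N'\Delta)=Lq$. For $K\le j\le N-N'$, Lemma~\ref{lem:budget} and~\eqref{eq:chain} give
\[
N'\Delta\,(v_{j+N'}-r)\le K(T-s)\,v_j,\qquad\text{that is,}\qquad v_{j+N'}\le r+Lq\,v_j .
\]
Iterating $L$ times from $v_K\le1/s$ yields $m(\pi)\le r/(1-Lq)+(Lq)^L/s$. Now apply Lemma~\ref{lem:wald} with $b=R(\Asf;\cdot)/(1-Lq)+(Lq)^L/s$.
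\end{proof}

\begin{lemma}\label{lem:budget}
For $K\le j_0\le j_1\le N$, in either noise model,
\[
\Delta\sum_{j=j_0+1}^{j_1}(v_j-r)\le K(T-s)\,v_{j_0}.
\]
In the Gaussian model, the right side can be replaced by $K\log(1+(T-s)v_{j_0})$.
\end{lemma}

\begin{proof}
Obtain $\widetilde\abm^j$ from $\abm^j$ by raising the first $K$ exposures to $T$, and let $\Gamma_j=\Phi(\widetilde\abm^j)-\Phi(\abm^j)\ge0$. Passing from $j-1$ to $j$ raises the exposure in slot $j$ from $t$ to $s$.

Between $\abm^{j-1}$ and $\abm^j$, monotonicity gives $m_j\ge v_j$. Between $\widetilde\abm^{j-1}$ and $\widetilde\abm^j$, every exposure is at least its value in the reference plan. In that plan all short slots have the same Bayes risk, which is at most $r$ by~\eqref{eq:exch}. So $m_j\le r$ on this second segment. Integrating~\eqref{eq:immse} along both segments gives
\[
\Gamma_{j-1}-\Gamma_j\ge\Delta(v_j-r).
\]
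The left side of the lemma is therefore at most $\Gamma_{j_0}$.

Between $\abm^{j_0}$ and $\widetilde\abm^{j_0}$ we have $m_i\le v_{j_0}$ for $i\le K$. Hence~\eqref{eq:immse} gives $\Gamma_{j_0}\le K(T-s)v_{j_0}$.

In the Gaussian model, an exposure $T$ is equivalent by sufficiency to two independent exposures $s$ and $T-s$. Thus $\Gamma_{j_0}=2I(\Xbm;\Ybm'\mid\Ybm)/n$, where $\Ybm$ follows $\abm^{j_0}$ and $\Ybm'\in\R^{nK}$ observes the first $K$ images with exposure $T-s$. The coordinates of $\Ybm'-\E[\Ybm'\mid\Ybm]$ have average second moment $v_{j_0}+1/(T-s)$. Since the Gaussian distribution maximizes entropy for a given second moment, $\Gamma_{j_0}\le K\log(1+(T-s)v_{j_0})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:query}}

\begin{proof}
Choose $v$ and $P$ with $\max\{1/T,\,2/(3s)\}<v<P/(1+Ps)$. Draw $2N^2$ independent codewords from $\Ncal(\bm0,P\Ibm)$, and let $p$ be uniform on them. If the first reference lies within $\sqrt{nv}$ of a codeword, $\Asf$ returns the nearest codeword for each frame. Otherwise it returns zero for each frame.

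Since $v>1/T$, chi-square tail bounds show that $\Asf$ errs with exponentially small probability. Its loss has a bounded second moment, so $\E\,R(\Asf;p)$ is exponentially small. For small $c$, it follows that with probability tending to one the codebook lies in $\Xcal$ and $R(\Asf;p)\le e^{-cn}$.

With probability at least $3/4$, the $N$ flat frames come from distinct codewords. Condition on such indices, on the frames and on the internal randomness of $\Bsf$. The codewords are then independent isotropic Gaussian vectors. Their variance per coordinate is $P/(1+Ps)$ or $P$, and both exceed $v$. A ball of given radius has the largest mass when it is centered at the mean. So the probability that a given point is within $\sqrt{nv}$ of some codeword is at most $2N^2e^{-2cn}$, for $c$ small enough.

Run $\Bsf$ with every evaluation answered by zero. Its queries and its $N$ output images are now fixed. By a union bound, with conditional probability $1-o(1)$ none of the queried first references and none of the outputs is within $\sqrt{nv}$ of a codeword. On that event the true run coincides with this run, and its loss exceeds $v$.

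The loss of $\Bsf$ thus exceeds $v$ with overall probability at least $3/4-o(1)$. Hence, for a set of codebooks of probability at least $1/2-o(1)$, it exceeds $v$ with conditional probability at least $1/2$. One of these codebooks also lies in $\Xcal$ and has $R(\Asf;p)\le e^{-cn}$. For this codebook, $R(\Bsf;p)\ge v/2>1/(3s)$.
\end{proof}

\end{document}
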